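# Interval Reachability Analysis using Order-Optimal Sampled Sensitivity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Arcak bound the first-order sensitivity of a nonlinear system by sampling it and dilating the hull of the samples, with a dilation computed from interval bounds on the second-order sensitivity. From the same data, we obtain a dilation that is never larger. On every product grid containing the vertices of the initial interval, it is within a factor 20 of the best worst-case error attainable from these data. For a cube of side $w$ in $\mathbb R^n$ and second-order bounds $[-L,L]$, the optimal error with $N$ samples is $Lw(\sqrt n\,N^{-1/n}+nN^{-2/n})$ up to universal constants, whereas the earlier dilation is at least $nLwN^{-1/n}/2$. For arbitrary second-order bounds, we determine the optimal exponent of $N$ for each sensitivity entry in terms of a clique number. All optimality statements concern deterministic, possibly adaptive procedures that know the system only through the second-order bounds and the sampled trajectories with their sensitivities.

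## 1. Introduction

Reachability analysis asks where a dynamical system can be at a given time when its initial state is only known to lie in a set. An exact answer is seldom available, so one computes a set that is guaranteed to contain it. Intervals are a common choice when many such computations are needed. They can be obtained from differential inequalities (Scott and Barton, 2013), growth bounds (Reissig et al., 2017) or mixed monotonicity (Coogan and Arcak, 2015).

The method of Meyer et al. (2018) reduces the problem to bounding the first-order sensitivity, which is the derivative of the final state with respect to the initial state. Meyer and Arcak (2019) showed how to obtain guaranteed bounds of arbitrary precision on this matrix. They bound the second-order sensitivity by interval arithmetic, sample the first-order sensitivity, and dilate the hull of the samples in proportion to the dispersion of the sampling set.

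Their theorem treats each sensitivity entry as a Lipschitz function. Certified maximization of Lipschitz functions is well understood, including for adaptive sampling (Bachoc et al., 2021), and in that model their worst-case bound for uniform slopes on a cube can only be improved by a constant factor (Section 5.4). Two other lines of work address related questions. Krieg (2019) determined the cost of recovering or maximizing a function whose partial derivatives up to an even order are bounded by one. Liu et al. (2026) bound the number of independent random trajectories needed to estimate a reachable set with high probability.

In this paper, we use the fact that a sensitivity entry is a partial derivative of a function *all* of whose second derivatives are bounded. This leads to the following results.

- We give an explicit dilation that contains the theorem of Meyer and Arcak as a special case (Theorem 7). On every finite product grid containing the vertices, and for all second-order bounds, it is worst-case optimal within a factor 20 (Theorem 10).
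- For a cube and bounds $[-L,L]$, we find the optimal error with $N$ samples, for all $n$ and $N$, up to universal constants (Theorem 11). It is smaller than the earlier dilation by a factor of order $\min(\sqrt n,N^{1/n})$.
- For arbitrary fixed bounds, we find the optimal exponent of $N$ for each entry (Theorem 12). It can be independent of $n$ even when the entry depends on $n-1$ coordinates.
- For a cube and bounds $[-L,L]$ with a factor two of slack, we compare an adaptive scheme with the best procedure for each individual system (Proposition 13).

Optimality always refers to the sampling model of Definition 6.

Several tools are borrowed. Moving to a grid one coordinate at a time, at a cost governed by pure second derivatives, appears for function values in Krieg (2019) and is closely related to the underestimator of Hasan (2018). Comparing a derivative with a difference quotient of optimized step is the argument of Landau (1913). For uniform bounds and large $N$, the order $\sqrt n\,N^{-1/n}$ comes from combining these two ideas. Hiding a radial bump in an unsampled Euclidean ball also follows Krieg (2019). Other sources are credited where they are used.

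Section 2 collects three elementary lemmas and Section 3 states the problem. Section 4 contains the new dilation and its optimality on grids. Section 5 deals with the choice of samples, and Section 6 gives examples.

## 2. Preliminaries

### 2.1 Notations

We write $\partial_k=\partial/\partial x_k$, $\partial_{kl}=\partial_k\partial_l$ and $a_+=\max(a,0)$. The $i$-th unit vector is $e_i$ and $\delta_{kl}$ is the Kronecker symbol. A function is *flat* at a point if it vanishes there together with its first and second derivatives.

For an interval $B=[\underline b,\overline b]$, let $|B|=\max(|\underline b|,|\overline b|)$, $\rho(B)=(\overline b-\underline b)/2$ and

$$
\beta(B)=\begin{cases}\dfrac{2|\underline b|\,\overline b}{|\underline b|+\overline b}&\text{if }\underline b<0<\overline b,\\[2mm] 0&\text{otherwise.}\end{cases}
$$

Then $\beta(B)\le\rho(B)\le|B|$. If $\beta(B)>0$, we also have $[-\beta(B)/2,\beta(B)/2]\subseteq B$.

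The volume of a Euclidean ball of radius $r$ in $\mathbb R^n$ is at most

$$
(2\pi e/n)^{n/2}r^n<(5r/\sqrt n)^n. \tag{1}
$$

### 2.2 Scalar functions on an interval

Both parts of the first lemma are classical. Part (a) follows from the linear boundary value form of interval analysis (Neumaier, 1990).

**Lemma 1.** *Let $F:[0,2d]\to\mathbb R$ be differentiable and let $m=\max(F(0),F(2d))$.*

*(a) If $F'$ takes its values in $B$, then $F\le m+\beta(B)d$.*

*(b) If $F$ is twice differentiable and $|F''|\le c$, then $F\le m+cd^2/2$.*

*Proof.* (a) If $\beta(B)=0$, then $F$ is monotone. Otherwise $F(\tau)-m\le\min(\overline b\tau,|\underline b|(2d-\tau))$, and the largest value of the right-hand side is $\beta(B)d$.

(b) The function $F(\tau)-c\tau(2d-\tau)/2$ is convex and agrees with $F$ at both endpoints, so it is at most $m$. ∎

### 2.3 Bump functions and flows

The remaining lemmas are only needed for lower bounds. The function $g(\tau)=(1-\tau^2)_+^3$ is $C^2$ and satisfies

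$$
0\le g\le1,\qquad |g'|\le2,\qquad |g''|\le6,\qquad g'(-1/2)\ge3/2. \tag{2}
$$

Fix an index $j$. For $C\subseteq\{1,\dots,n\}$, let $u_C$ be the vector $u$ with its components outside $C$ set to zero. For $z\in\mathbb R^n$ and $r>0$, define

$$
\eta_{z,r,C}(x)=(x_j-z_j)\,g\big(\|(x-z)_C\|_2/r\big).
$$

**Lemma 2.** *The function $\eta=\eta_{z,r,C}$ is $C^2$, is flat wherever $\|(x-z)_C\|_2\ge r$, and has $\partial_j\eta(z)=1$. For all $k,l$,*

$$
|\partial_{kl}\eta(x)|\le18\|x-z\|_\infty/r^2 .
$$

*If $j\in C$, we also have $|\partial_{kl}\eta|\le18/r$ and $\|\nabla\eta\|_2\le3$.*

*Proof.* Let $u=x-z$, $v=u_C$ and $q=\|v\|_2^2/r^2$. Then $\eta=u_j(1-q)_+^3$, which gives the first three claims. For $q<1$,

$$
\partial_{kl}\eta=-\frac{6(1-q)^2}{r^2}\big(\delta_{jk}v_l+\delta_{jl}v_k+\delta_{kl}\mathbf 1_{k\in C}\,u_j\big)+\frac{24(1-q)}{r^4}u_jv_kv_l .
$$

The bound follows from $|v_kv_l|\le qr^2$ and $18(1-q)^2+24q(1-q)\le18$. If $j\in C$, then $|u_j|$ and all $|v_k|$ are at most $r$ on the support. This gives the bound $18/r$ and, by (2), $\|\nabla\eta\|_2\le1+2|u_j|/r\le3$. ∎

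A vector field $f:[t_0,t_f]\times\mathbb R^n\to\mathbb R^n$ is called *regular* if it is continuous and its first and second derivatives in the state are continuous and bounded.

**Lemma 3.** *Let $P:[t_0,t_f]\times\mathbb R^n\to\mathbb R^n$ satisfy $P(t_0,x)=x$. Assume that $P$ and $\partial_tP$ are continuous, with continuous bounded first and second derivatives in $x$. Assume also that $\|P(t,x)-P(t,y)\|_2\ge c\|x-y\|_2$ for some $c>0$ and all $t,x,y$. Then $P$ is the flow of a regular vector field.*

*Proof.* The map $P_t=P(t,\cdot)$ is injective with closed range, and its derivative has an inverse of norm at most $1/c$. Its range is thus also open, so $P_t$ is a diffeomorphism of $\mathbb R^n$. By the inverse function theorem, $P_t^{-1}$ and its first two derivatives are jointly continuous, and these derivatives are bounded. Hence $f(t,x)=\partial_tP(t,P_t^{-1}(x))$ is regular, and its flow is $P$ by uniqueness of solutions. ∎

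## 3. Problem formulation

Consider the system $\dot x=f(t,x)$ on $[t_0,t_f]$ with $t_0<t_f$, and an interval of initial states $X_0=[\underline x,\overline x]\subseteq\mathbb R^n$ with widths $w_k=\overline x_k-\underline x_k>0$. Let $\Phi(t;t_0,x)$ be the flow. As in Meyer and Arcak (2019), it is taken to be twice differentiable in $x$. Its first and second derivatives are the sensitivities $S^x$ and $S^{xx}$, and evaluations at sampled states are taken to be exact.

**Assumption 4.** For each entry of $S^{xx}(t_f;t_0,x)$, an interval containing its values for all $x\in X_0$ is given.

This is the hypothesis of the sampling theorem of Meyer and Arcak (2019, Section 5.2), whose steps 1 and 2 produce such intervals from Jacobian bounds. Second derivatives are symmetric, so we replace the two intervals given for each mixed derivative by their intersection.

The entries of $S^x$ are treated separately. From now on we fix $(i,j)$ and set

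$$
\varphi(x)=\Phi_i(t_f;t_0,x),\qquad p(x)=\partial_j\varphi(x)=S^x_{ij}(t_f;t_0,x).
$$

Let $B_{kl}=B_{lk}$ be the interval containing $\partial_{kl}\varphi$, and put

$$
\rho_{kl}=\rho(B_{kl}),\qquad \beta_k=\beta(B_{jk}),\qquad \gamma=\min\big(\rho_{jj},|B_{jj}|/2\big).
$$

**Problem 5.** Under Assumption 4, use finitely many sampled initial states to find an interval containing $p(X_0)$ that is as tight as possible.

For a finite set $Y\subseteq X_0$, Meyer and Arcak prove that $p(X_0)\subseteq[\min_Yp-M^0,\max_Yp+M^0]$, where

$$
M^0=d(Y)\sum_{k=1}^n|B_{jk}|,\qquad d(Y)=\max_{x\in X_0}\min_{y\in Y}\|x-y\|_\infty. \tag{3}
$$

We measure optimality on the upper endpoint, the lower one being analogous.

**Definition 6.** Fix $t_0$, $t_f$, $X_0$ and the intervals of Assumption 4. A system is *admissible* if its vector field is regular and it satisfies Assumption 4 with these intervals.

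A *procedure* deterministically chooses finitely many states $y\in X_0$, each depending on the earlier observations. At each of them it observes $\Phi$, $S^x$ and $S^{xx}$ over the whole time range. It then returns a number $U$.

The procedure is *sound* if $U\ge\max_{X_0}p$ for every admissible system. Its *error* on a system is $U-\max_{X_0}p$. We denote by $\operatorname{err}(N)$ the infimum, over sound procedures using at most $N$ samples, of the worst error over admissible systems.

The procedures constructed below only read the values $p(y)$. The richer observations are allowed in order to strengthen the lower bounds.

## 4. Sensitivity bounds

### 4.1 Dilation of the sampled hull

A *grid* is a product $G=G_1\times\dots\times G_n$, where $G_k$ is a closed subset of $[\underline x_k,\overline x_k]$ containing both endpoints. Let $2d_k$ be the length of the largest gap in $G_k$, with $d_k=0$ if there is no gap. For $k\ne j$ and $s>0$, define

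$$
T_k(s)=\min\Big(\beta_kd_k,\ \frac{\rho_{kk}d_k^2}{s}\Big),\qquad T(s)=\sum_{k\ne j}T_k(s),
$$

and let

$$
\mu(G)=\beta_jd_j+\inf_{0<s\le w_j}\big(\gamma s+T(s)\big). \tag{4}
$$

**Theorem 7.** *Under Assumption 4, take any non-empty finite set $Y\subseteq X_0$ and any grid $G$, and define*

$$
M=\mu(G)+\max_{z\in G}\min_{y\in Y}\sum_{k=1}^n|B_{jk}|\,|z_k-y_k|.
$$

*Then $p(X_0)\subseteq[\min_Yp-M,\ \max_Yp+M]$. In particular, if $Y$ is itself a grid, this holds with $M=\mu(Y)$.*

*Proof.* We have $|p(z)-p(y)|\le\sum_k|B_{jk}||z_k-y_k|$, and changing the sign of $\varphi$ and of all intervals leaves $M$ unchanged. It is therefore enough to prove, for any twice differentiable $\varphi$ with $\partial_{kl}\varphi\in B_{kl}$ on $X_0$, that

$$
\max_{X_0}p-\max_Gp\le\mu(G). \tag{5}
$$

We first reduce to the case $0\in B_{jj}$. Suppose that the lower endpoint $b$ of $B_{jj}$ is positive. Replace $\varphi$ by $\varphi-bx_j^2/2$ and $B_{jj}$ by $[0,2\rho_{jj}]$. The old and new functions $p$ are both non-decreasing in $x_j$. All maxima in (5) are thus attained on the face $x_j=\overline x_j$, where the two functions differ by a constant. Moreover, $\beta_j=0$ and $\gamma=\rho_{jj}$ before and after the replacement, so neither side of (5) changes. A negative upper endpoint is handled in the same way.

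We may thus assume $0\in B_{jj}$. Then $|B_{jj}|\le2\rho_{jj}$, and so $|\partial_jp|\le2\gamma$.

Fix $x\in X_0$ and $s\in(0,w_j]$. Write $x=(x_j,u)$, where $u$ collects the other coordinates. Choose $[\sigma,\sigma+s]\subseteq[\underline x_j,\overline x_j]$ containing $x_j$, and define

$$
F(v)=\frac{\varphi(\sigma+s,v)-\varphi(\sigma,v)}{s}=\frac1s\int_\sigma^{\sigma+s}p(\tau,v)\,d\tau .
$$

The mean of $|\tau-x_j|$ over this interval is at most $s/2$, so

$$
|p(x_j,v)-F(v)|\le\gamma s\quad\text{for all }v. \tag{6}
$$

For $k\neq j$, the mean value theorem applied to $\partial_k\varphi$ gives $\partial_kF\in B_{jk}$. Also, $s\,\partial_{kk}F$ is a difference of two elements of $B_{kk}$, so $|\partial_{kk}F|\le2\rho_{kk}/s$.

By Lemma 1, a coordinate $u_k\notin G_k$ can be moved to one endpoint of its gap while decreasing $F$ by at most $T_k(s)$. Doing this successively for all $k\ne j$ yields $v\in\prod_{k\ne j}G_k$ with

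$$
F(u)\le F(v)+T(s). \tag{7}
$$

Finally, $F(v)$ is an average of $p(\cdot,v)$, and Lemma 1(a) along coordinate $j$ gives

$$
F(v)\le\max_\tau p(\tau,v)\le\max_Gp+\beta_jd_j .
$$

Together with (6) and (7), this gives $p(x)\le\max_Gp+\beta_jd_j+\gamma s+T(s)$. Taking the infimum over $s$ proves (5). ∎

For any $Y$, the choice $G=X_0$ gives $\mu(G)=0$ and $M\le M^0$, which recovers (3). If $Y$ is a grid, letting $s\to0$ in (4) gives $\mu(Y)\le\sum_k\beta_kd_k\le M^0$.

The main gain comes from positive values of $s$. At the single cost $\gamma s$, all $n-1$ other coordinates contribute terms that are quadratic in their spacing. These terms involve the intervals $B_{kk}$, which (3) does not use for the entry $(i,j)$.

**Remark 8.** In the last step of the algorithm of Meyer and Arcak (2019, Section 5.3), the centers of the sensitivity bounds select the vertices to be simulated, and the endpoints determine outward corrections. For a fixed $Y$, reducing the dilation leaves the centers unchanged and does not increase any correction. The resulting over-approximation of the reachable set is therefore contained in the one obtained from (3).

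### 4.2 Optimality on every grid

The next lemma turns a function that is flat at the samples into a lower bound for dynamical systems.

**Lemma 9.** *For every set $A\subseteq\{k:\beta_k>0\}$, there is $x^*\in X_0$ with the following property. Let $\mathcal P$ be a family of $C^2$ functions on $\mathbb R^n$ whose values and gradients are uniformly bounded on each bounded set. Assume that every $\psi\in\mathcal P$ satisfies on $X_0$*

$$
|\partial_{kl}\psi|\le\rho_{kl}\ \text{ for all }k,l,\qquad|\partial_{jk}\psi|\le\beta_k/2\ \text{ for all }k\in A. \tag{8}
$$

*Then there is an admissible system $f_0$ for which the following holds. If $\psi\in\mathcal P$ is flat at all states that a sound procedure samples on $f_0$, then the error of this procedure on $f_0$ is at least $\partial_j\psi(z)$, for every $z\in X_0$ that agrees with $x^*$ outside $A$.*

*Proof.* Define a symmetric matrix $H$ by $H_{jk}=H_{kj}=0$ for $k\in A$, and let every other entry $H_{kl}$ be the midpoint of $B_{kl}$. Let $x^*$ maximize $\sum_kH_{jk}x_k$ on $X_0$. Every $z$ as in the statement is then also a maximizer.

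Let $Q:\mathbb R^n\to\mathbb R^n$ be a quadratic map with $Q_i(x)=x^\top Hx/2$, whose other components have as second derivatives the midpoints of their intervals. Let $\chi$ be smooth, compactly supported and equal to one near $X_0$. For $\psi\in\mathcal P\cup\{0\}$, the maps $\Psi_\psi=\chi\cdot(Q+\psi e_i)$ have a common Euclidean Lipschitz constant $\lambda$.

With $\theta(t)=(t-t_0)/(t_f-t_0)$, define

$$
P_\psi(t,x)=(1+\lambda\theta(t))\,x+\theta(t)\Psi_\psi(x).
$$

Lemma 3 applies with $c=1$, so $P_\psi$ is the flow of a regular vector field $f_\psi$. By (8), $H_{kl}+\partial_{kl}\psi\in B_{kl}$ on $X_0$, so $f_\psi$ is admissible. Its sensitivity entry on $X_0$ is

$$
p_\psi(x)=(1+\lambda)\delta_{ij}+\sum_kH_{jk}x_k+\partial_j\psi(x).
$$

At a state where $\psi$ is flat, $f_\psi$ and $f_0$ produce identical observations. By induction on the samples, the procedure returns the same $U$ on both systems. Soundness on $f_\psi$ then gives $U\ge p_\psi(z)=\max_{X_0}p_0+\partial_j\psi(z)$. ∎

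**Theorem 10.** *For any intervals in Assumption 4 and any finite grid $G$, every sound procedure that only samples states of $G$ has error at least $\mu(G)/20$ on some admissible system. The procedure returning $\max_Gp+\mu(G)$ is sound and has error at most $\mu(G)$.*

*Proof.* The second claim follows from Theorem 7. For the first, let $m_k$ be the midpoint of a largest gap of $G_k$. The functions $g_k(x)=g((x_k-m_k)/d_k)$ are flat on $G$. Write $\mu(G)=\beta_jd_j+\nu$. We apply Lemma 9 to each of the two terms, with $\mathcal P$ reduced to one function.

If $\beta_j>0$, take $A=\{j\}$ and $\psi=\beta_jd_j^2g_j/12$, which satisfies (8) by (2). With $z_j=m_j-d_j/2$, we obtain an error of at least $\beta_jd_j/8$.

If $\nu>0$, take $A=\{k\ne j:\beta_k>0\}$ and the corresponding $x^*$. We choose a step $s$ and a scalar function $V$ as follows.

- If $T(w_j)\ge\gamma w_j$, let $s=w_j$ and $V(\tau)=\tau-x_j^*$.
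- Otherwise, note that $T$ is continuous and non-increasing, and not identically zero since $\nu>0$. Hence $T(s)=\gamma s$ for some $s\in(0,w_j)$. Let $V(\tau)=s\sin((\tau-x_j^*)/s)$.

In both cases $\nu\le2T(s)$ and $V'(x_j^*)=1$. On $[\underline x_j,\overline x_j]$ we have $|V|\le s$, $|V'|\le1$ and $T(s)|V''|\le\gamma$. Define

$$
\psi(x)=\frac16V(x_j)\sum_{k\ne j}T_k(s)\,g_k(x).
$$

This function is flat on $G$. By (2), for $k\ne j$ we have on $X_0$

$$
|\partial_{jj}\psi|\le\frac\gamma6\le\rho_{jj},\qquad|\partial_{jk}\psi|\le\frac{T_k(s)}{3d_k}\le\frac{\beta_k}3,\qquad|\partial_{kk}\psi|\le\frac{sT_k(s)}{d_k^2}\le\rho_{kk}.
$$

All other second derivatives vanish, so (8) holds. Take $z_k=m_k$ for $k\in A$ and $z_k=x_k^*$ otherwise. Since $T_k=0$ for $k\notin A$, the error is at least $\partial_j\psi(z)=T(s)/6\ge\nu/12$.

The result follows from $\max(\beta_jd_j/8,\nu/12)\ge(\beta_jd_j+\nu)/20$. ∎

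## 5. Sampling algorithms

We now let the sampling set vary. We first track the dependence on the dimension, then the exponent of $N$, and finally the benefit of adapting to the system.

### 5.1 Sampling under uniform bounds

**Theorem 11.** *Let $X_0$ be a cube of side $w$ and let $B_{kl}=[-L,L]$ for all $k,l$, with $L>0$. For all $n,N\ge1$, with $h=N^{-1/n}$,*

$$
\frac{Lw}{1080}\big(\sqrt n\,h+nh^2\big)\le\operatorname{err}(N)\le4Lw\big(\sqrt n\,h+nh^2\big).
$$

*For $N\ge2^n$, the upper bound is achieved by Theorem 7 on a uniform grid.*

*Proof.* Here $\beta_k=\rho_{kl}=L$ and $\gamma=L/2$. If $N<2^n$, then $h>1/2$, and sampling the center gives an error of at most $nLw/2\le2nLwh^2$.

If $N\ge2^n$, take the uniform grid $G$ with $a=\lfloor N^{1/n}\rfloor\ge2$ points per axis. Since $N^{1/n}<a+1\le3(a-1)$, its half-spacing is $d=w/(2(a-1))\le3wh/2$. The choice $s=\min(w,\sqrt n\,d)$ in (4) gives

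$$
\mu(G)\le L\Big(d+\frac32\sqrt n\,d+\frac{nd^2}{w}\Big)\le4Lw\big(\sqrt n\,h+nh^2\big).
$$

For the lower bound, let $A=C=\{1,\dots,n\}$, $r=\sqrt n\,wh/5$ and $\alpha=\frac L{36}\max(r,r^2/w)$. By Lemma 2, the functions $\alpha\eta_{z,r,C}$ with $z\in X_0$ have second derivatives bounded by $L/2$ on $X_0$. They therefore form a family $\mathcal P$ as in Lemma 9.

Run a sound procedure with at most $N$ samples on the corresponding system $f_0$. By (1), the balls of radius $r$ around the samples have total volume less than $w^n$. Some $z\in X_0$ lies outside all of them, and $\eta_{z,r,C}$ is then flat at every sample. The error is thus at least

$$
\alpha=\frac{Lw}{36}\max\Big(\frac{\sqrt n\,h}5,\frac{nh^2}{25}\Big)\ge\frac{Lw}{1080}\big(\sqrt n\,h+nh^2\big).\qquad∎
$$

The optimal error is therefore quadratic in the spacing up to about $\sqrt n$ points per axis, and linear beyond. The same grid serves all entries $(i,j)$ whose bounds have this form.

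### 5.2 Sampling guided by arbitrary bounds

Let $K=\{k\ne j:\beta_k>0\text{ and }\rho_{kk}>0\}$. Call a subset of $K$ a *clique* if $\rho_{kl}>0$ for all $k,l$ in it. Let $\omega$ be the largest size of a clique, with $\omega=0$ if $K$ is empty. Define

$$
\kappa=\begin{cases}\omega+1&\text{if }\beta_j>0,\\ \omega&\text{if }\beta_j=0\text{ and }\rho_{jj}>0,\\ \omega/2&\text{if }\rho_{jj}=0.\end{cases}
$$

**Theorem 12.** *Take any intervals in Assumption 4. If $\kappa=0$, then $\operatorname{err}(2^n)=0$. Otherwise there are $c,c'>0$, depending on $X_0$ and on the intervals but not on $N$, such that*

$$
cN^{-1/\kappa}\le\operatorname{err}(N)\le c'N^{-1/\kappa}\qquad\text{for all }N\ge1.
$$

The reduction to cliques in the proof is the inclusion–exclusion argument familiar from the Hammersley–Clifford theorem (see Besag, 1974).

*Proof.* For the upper bound, let $G$ have $a\ge2$ equally spaced points on each axis in $K$, and also on axis $j$ if $\beta_j>0$. On all other axes, keep only the two endpoints.

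Since $T_k=0$ for $k\notin K$, letting $s\to0$ gives $\mu(G)=O(1/a)$. If $\rho_{jj}=0$, then $\beta_j=\gamma=0$, and $s=w_j$ gives $\mu(G)=O(1/a^2)$. If $\kappa=0$, then $G$ consists of the $2^n$ vertices and $\mu(G)=0$, which settles that case.

We only sample the set $Y$ of those $y\in G$ for which $\{k\in K:y_k\ne\underline x_k\}$ is a clique. It has $O(a^{\omega+1})$ elements if $\beta_j>0$, and $O(a^\omega)$ elements otherwise.

These samples determine $p$ on all of $G$. Indeed, for $z\in G\setminus Y$ there are distinct $k,l\in K$ with $z_k\neq\underline x_k$, $z_l\ne\underline x_l$ and $B_{kl}$ equal to a singleton $\{b\}$. Let $z^k$, $z^l$, $z^{kl}$ be obtained from $z$ by resetting the indicated coordinates to their lower endpoints. For every value of $z_j$,

$$
\varphi(z)-\varphi(z^k)-\varphi(z^l)+\varphi(z^{kl})=b\,(z_k-\underline x_k)(z_l-\underline x_l).
$$

Differentiating in $z_j$ gives $p(z)=p(z^k)+p(z^l)-p(z^{kl})$. The claim follows by induction on the number of coordinates in $K$ that differ from their lower endpoints.

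We can thus return $\max_Gp+\mu(G)$. Taking the largest $a$ allowed by $N$ proves the upper bound for large $N$. The finitely many remaining values of $N$ are covered by (3) with one sample.

For the lower bound, let $C_0$ be a clique of size $\omega$. Put $A=C_0\cup\{j\}$ if $\beta_j>0$, and $A=C_0$ otherwise. This set is non-empty because $\kappa>0$. Let $x^*$ be given by Lemma 9 and let $r=\frac15N^{-1/|A|}\min_kw_k$. By (1) in dimension $|A|$, for any $N$ samples there is $z\in X_0$ that agrees with $x^*$ outside $A$ and satisfies $\|(y-z)_A\|_2\ge r$ for every sample $y$.

Suppose that $\rho_{jj}>0$ and let $C=C_0\cup\{j\}$. Then $\rho_{kl}>0$ for all $k,l\in C$, since $\rho_{jk}\ge\beta_k>0$ for $k\in C_0$. The functions $c_1r\,\eta_{z,r,C}$ only depend on the coordinates in $C$, and their second derivatives are bounded by $18c_1$. They satisfy (8) for a sufficiently small $c_1>0$ independent of $N$. Since $A\subseteq C$, Lemma 9 applied to this family gives an error of at least $c_1r$.

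Suppose that $\rho_{jj}=0$, so that $A=C_0$. The functions $c_1r^2\eta_{z,r,C_0}$ are affine in $x_j$ and only depend on the coordinates in $C_0\cup\{j\}$. On $X_0$, their second derivatives are bounded by $18c_1\max_kw_k$. They again satisfy (8) for a small $c_1$ independent of $N$, and Lemma 9 gives an error of at least $c_1r^2$.

In each case, the bound is a positive constant times $N^{-1/\kappa}$. ∎

If all intervals $B_{kl}$ contain zero in their interior, then $\kappa=n$. A smaller $\kappa$ requires some second derivatives to have a known sign or a known constant value.

### 5.3 Adaptive sampling

We return to the setting of Theorem 11. The *cells of level* $m$ are the $2^{mn}$ cubes of side $2^{-m}w$ in the dyadic subdivision of $X_0$. Let $\ell_m=2^{-m-1}w$ be their half-side, and let $\Delta_m=3L\sqrt n\,\ell_m$.

The following scheme is a branch-and-bound method of the type studied by Munos (2011) and Bachoc et al. (2021), and we analyze it with the local perturbation method of the latter. The new element is the cell bound $\Delta_m$, which replaces the Lipschitz bound $nL\ell_m$.

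> **Algorithm 1.** Upper bound on $p$ with tolerance $\varepsilon$.
>
> **Step 1.** Let $m\geq0$ be the first level with $\sqrt n\,\ell_m\le w$, and declare all its cells active.
>
> **Step 2.** Sample the vertices of the active cells. Let $b_m$ be the largest value of $p$ seen so far.
>
> **Step 3.** Split each active cell having a vertex $z$ with $p(z)+\Delta_m>b_m+\varepsilon$, and discard the others.
>
> **Step 4.** If no cell was split, return $b_m+\varepsilon$. Otherwise make the new cells active, increase $m$ by one and go to Step 2.

**Proposition 13.** *In the setting of Theorem 11, let $0<\varepsilon\le Lw$. Algorithm 1 terminates, is sound and has error at most $\varepsilon$.*

*Consider in addition an admissible system with $|\partial_{kl}\varphi|\le L/2$ on $X_0$ for all $k,l$. If some sound procedure has error at most $\varepsilon$ on this system after $N^*$ samples, then Algorithm 1 uses at most*

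$$
N_0+1635^n\,N^*\log_2\big(3\sqrt n\,Lw/\varepsilon\big)
$$

*samples on it, where $N_0$ depends on the system, $X_0$ and $L$, but not on $\varepsilon$.*

*Proof.* Let $x$ lie in a cell of level $m$. Apply (6) and (7) to the grid of level $m$ with $s=\sqrt n\,\ell_m$. The point $(x_j,v)$ obtained there lies in the same cell. Apply (6) once more at $v$, and then move $x_j$ to the nearest endpoint of the cell. This gives a vertex $z$ of the cell with

$$
p(x)\le p(z)+Ls+\frac{(n-1)L\ell_m^2}{s}+L\ell_m\le p(z)+\Delta_m .
$$

Hence $p\le b_m+\varepsilon$ on each cell discarded at level $m$. A split requires $\Delta_m>\varepsilon$, so the algorithm terminates. Since $b_m\le p^*:=\max_{X_0}p$, the first claim follows.

Suppose that a cell is split at level $m$ because of its vertex $z$. Every state lies in an active or a previously discarded cell, so $p^*\le b_m+\Delta_m$. Therefore

$$
p(z)+2\Delta_m>p^*+\varepsilon. \tag{9}
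$$

Let $r=72\Delta_m/L=216\sqrt n\,\ell_m$ and $\psi=2\Delta_m\eta_{z,r,\{1,\dots,n\}}$. By Lemma 2, $|\partial_{kl}\psi|\le L/2$ and $\|\nabla\psi\|_2\le6\Delta_m$.

By the sensitivity equations and Grönwall's inequality, the flow $\Phi$ of the given regular system satisfies the hypotheses of Lemma 3 with some $c>0$. Whenever $6\Delta_m\le c/2$, the map $\Phi(t;t_0,x)+\theta(t)\psi(x)e_i$ satisfies them as well, with $\theta$ as in the proof of Lemma 9. It is then the flow of an admissible system, whose sensitivity entry at $z$ exceeds $p^*+\varepsilon$ by (9).

The competing procedure must distinguish these two systems, so one of its samples lies within distance $r$ of $z$. The whole cell then lies within distance $218\sqrt n\,\ell_m$ of that sample. By (1), such a ball contains at most $545^n$ cells of level $m$.

At each level with $6\Delta_m\le c/2$, there are thus at most $545^nN^*$ splits, each costing at most $3^n$ samples. At most $\log_2(3\sqrt n\,Lw/\varepsilon)$ levels satisfy $\Delta_m>\varepsilon$. The initial samples and the splits at the finitely many levels with $6\Delta_m>c/2$ account for $N_0$. ∎

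### 5.4 Comparison to Meyer and Arcak (2019)

In the setting of Theorem 11, $N$ cubes of side $2d(Y)$ must cover $X_0$. Hence $M^0\ge nLwh/2$ for every sampling set of size $N$. This is at least $\min(\sqrt n,N^{1/n})/16$ times the upper bound of Theorem 11.

Adaptive Lipschitz optimization cannot close this gap. An $\ell^1$ ball of radius $r$ has volume at most $(2er/n)^n$, so any $N$ samples leave some $z\in X_0$ at $\ell^1$ distance at least $r=nwh/6$ from all of them. The function $L(r-\|x-z\|_1)_+$ is $L$-Lipschitz in each coordinate and vanishes at the samples. A guaranteed method that only uses the values of $p$ and these Lipschitz constants thus has error at least $nLwh/6$ on the zero function.

Table 1 summarizes the comparison.

| | Dilation (3) | This paper |
|---|---|---|
| Hypothesis | Assumption 4 | Assumption 4 |
| Error with $N$ samples, uniform bounds | at least $\frac12nLwN^{-1/n}$ | $\Theta\big(Lw(\sqrt nN^{-1/n}+nN^{-2/n})\big)$ |
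| Samples for error $\varepsilon\le Lw$, uniform bounds | at least $(nLw/(2\varepsilon))^n$ | $\big(\Theta(\sqrt n\,Lw/\varepsilon)\big)^n$ |
| Rate for fixed bounds with $\kappa>0$ | $N^{-1/n}$ | $N^{-1/\kappa}$, with $\kappa\le n$ |

*Table 1. Worst-case guarantees. The constants in $\Theta$ are universal.*

## 6. Numerical illustration

Let $n\ge6$ be even and consider

$$
\dot x_i=(-1)^i\sin(x_1+\dots+x_n),\qquad X_0=[0,1]^n,\qquad[t_0,t_f]=[0,1].
$$

The sum of the states is conserved, so $\varphi(x)=x_i+(-1)^i\sin(x_1+\dots+x_n)$. The exact second-order bounds are $B_{kl}=[-1,1]$.

Table 2 compares two dilations at the same budget of $a^n$ samples. The first is $M^0=n/(2a)$, on the cell-centered sampling set of Meyer and Arcak. The second is (4), on the uniform grid. The entries are evaluations of these formulas, rounded to three decimals.

| | $a=3$ | $a=5$ | $a=10$ |
|---|---|---|---|
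| $n=6$ | 1.000 / 1.041 | 0.600 / 0.520 | 0.300 / 0.231 |
| $n=12$ | 2.000 / 1.438 | 1.200 / 0.711 | 0.600 / 0.316 |
| $n=20$ | 3.333 / 1.938 | 2.000 / 0.896 | 1.000 / 0.398 |

*Table 2. Dilations $M^0$ / $\mu(G)$.*

Our grid includes the endpoints and is therefore coarser than the cell-centered set. For small $n$ and $a$, it can be better to keep the latter, which Theorem 7 allows with $G=X_0$. For $n=12$, a dilation of at most $0.5$ needs $a=12$ with (3) and $a=7$ with (4), which divides the number of samples by more than 600.

To illustrate Theorem 12, take $n\geq3$ and the system $\dot x_1=\sum_{k=3}^n\sin(x_k-x_2)$, $\dot x_k=0$ for $k\ge2$, over the same time range. For $(i,j)=(1,2)$, valid bounds are $B_{22}=[2-n,n-2]$, $B_{2k}=B_{kk}=[-1,1]$ for $k\ge3$, and $\{0\}$ for all other pairs. Then $\omega=1$ and $\kappa=2$. Although $p$ depends on $n-1$ coordinates, the optimal error decays as $N^{-1/2}$, against $N^{-1/n}$ for (3).

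## 7. Conclusion

Interval bounds on the second-order sensitivity say more about the first-order sensitivity than its Lipschitz constants do. Formula (4) uses this information, up to a factor 20 in the worst case, on every finite product grid containing the vertices of the initial interval. It also yields the optimal dependence on the dimension for uniform bounds on a cube, and the optimal convergence exponent for arbitrary bounds.

For uniform bounds, the number of samples needed for a small error remains exponential in $n$, and Theorem 11 shows that this is unavoidable in the model of Definition 6. Our lower bounds do not apply to methods that make further use of the vector field or of its Jacobian bounds. The best sampling set for arbitrary second-order bounds, with constants independent of the dimension, remains to be determined.
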